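\documentclass{amsart}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\diam}{diam}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title[Worst-Case Convergence of WaveHoltz]{Worst-Case Convergence of the WaveHoltz Iteration for Rough Scalar Wave Speeds in Two Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the Helmholtz equation $\nabla\cdot(c^2\nabla u)+\omega^2u=f$ with an impedance boundary condition on a bounded Lipschitz domain in the plane. The wave speed $c$ is scalar and measurable, with values in a fixed interval $[c_{\min},c_{\max}]$, and $K=c_{\max}/c_{\min}>1$. We prove that, as $\omega\to\infty$, the worst-case stability constant and the worst-case number of unaccelerated WaveHoltz iterations for the continuous problem both equal $\exp(\omega^{\alpha+o(1)})$, where
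\[
\alpha=\frac{2K_*}{K_*+1},\qquad K_*^2=1+\frac{K-K^{-1}}{2\arctan(1/K)} .
\]
Since $\alpha>1$, the exponential bound known for smooth media fails at every contrast. Since $K_*<K$, the exponent is smaller than the one suggested by Astala's distortion theorem. The number $K_*$ comes from an exactly solvable cell problem in which the medium may vary with the phase of the wave.
\end{abstract}

\maketitle

\section{Introduction}

This paper concerns the Helmholtz equation
\begin{equation}\label{eq:helm}
\nabla\cdot(c^2(x)\nabla u)+\omega^2u=f(x),\qquad x\in\Omega,
\end{equation}
when all that is known about the scalar wave speed is that $c_{\min}\le c\le c_{\max}$. The WaveHoltz iteration \cite{AGR} solves \eqref{eq:helm} by repeatedly filtering one period of a solution of the wave equation.

Garcia, Appel\"o and Runborg \cite{GAR} proved that the iteration converges with impedance boundary conditions in one dimension, for such wave speeds that are constant near the end points. They pointed out that discontinuous wave speeds obstruct their argument in higher dimensions, and they were unable to exhibit the worst-case rate there. Later analyses treat semi-discretizations under spectral assumptions \cite{RRA} and the iteration on $\mathbb R^d$ \cite{RB}.

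Here we determine the worst case over the whole class of wave speeds in two dimensions, with an impedance condition on the entire boundary. With $K=c_{\max}/c_{\min}>1$, set
\begin{equation}\label{eq:alpha}
K_*=\Big(1+\frac{K-K^{-1}}{2\arctan(1/K)}\Big)^{1/2},\qquad \alpha=\frac{2K_*}{K_*+1}.
\end{equation}
We show that the worst-case number of iterations is $\exp(\omega^{\alpha+o(1)})$ as $\omega\to\infty$. The same holds for the norm of the Helmholtz solution operator, so the result is also a sharp limit on how well an isotropic planar medium of given contrast can trap a wave. One has $1<\alpha<2K/(K+1)$, and $\alpha\approx1+(K-1)/\pi$ for small contrast. For the contrast $K=2.9$ of the wedge model in \cite{GAR}, $\alpha\approx1.375$.

For smooth coefficients the solution operator of the scattering problem grows at most like $e^{C\omega}$, by a theorem of Burq \cite{Burq}. See \cite{Bell} for smooth interfaces and \cite{Shap} for Lipschitz speeds. Exponential growth occurs already in one dimension \cite{GS}. For a bounded measurable leading coefficient in the plane, Graham and Sauter \cite{GS} obtained well-posedness from Alessandrini's unique continuation theorem \cite{Ales}, but without a frequency-explicit bound. In three dimensions unique continuation fails even for H\"older continuous matrix coefficients \cite{Fil}.

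The closest quantitative work is the solution of the weak Landis conjecture in the plane by Logunov, Malinnikova, Nadirashvili and Nazarov \cite{LMNN}, continued in \cite{LS,KX}. There the leading part is the Laplacian and the exponent is $1$, up to logarithms. We use their method of perforating nodal domains and passing to isothermal coordinates. A rough leading coefficient makes the change of coordinates genuinely quasiconformal, and Astala's area distortion theorem \cite{Ast} enters.

That theorem would suggest the exponent $2K/(K+1)$, and for the integrability of gradients scalar coefficients are indeed as bad as matrix ones \cite{Far}. For waves they are not. A scalar coefficient distorts only along and across $\nabla u$, and these directions rotate with the phase of the wave. Averaging over the phase replaces $K$ by $K_*$. The constant $\frac4\pi\arctan(1/K)$ in this average is the H\"older exponent of Piccinini and Spagnolo \cite{PS}. The main difficulty in the upper bound is that an arbitrary solution need not oscillate rapidly everywhere.

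Section 2 states the main theorem and reduces the iteration count to stability estimates. Section 3 solves the cell problem. Section 4 proves the upper bound and Section 5 constructs media that attain it. Section 6 concludes, and four technical lemmas are proved in the appendices.

\section{The Iteration and the Main Result}

Let $\Omega\subset\mathbb R^2$ be a bounded Lipschitz domain, and fix $\eta\in L^\infty(\partial\Omega)$ with $\operatorname{ess\,inf}\eta>0$. We consider \eqref{eq:helm} in the weak sense, with
\begin{equation}\label{eq:bc}
c^2\partial_nu-i\omega\eta u=0\quad\text{on }\partial\Omega .
\end{equation}
Let $C_{\rm stab}(c,\omega)$ be the best constant in $\|u\|_{L^2}\le C_{\rm stab}\|f\|_{L^2}$.

Given real data $v=(v_0,v_1)\in H^1(\Omega)\times L^2(\Omega)$, let $w$ solve
\[
w_{tt}=\nabla\cdot(c^2\nabla w)-\Re(fe^{-i\omega t}),\qquad
c^2\partial_nw+\eta w_t=0,\qquad (w,w_t)|_{t=0}=v .
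\]
The general WaveHoltz iteration of \cite{GAR} is
\[
v^{n+1}=\Pi v^n,\quad v^0=0,\qquad
\Pi v=\frac2T\int_0^T\Big(\cos\omega t-\frac14\Big)(w,w_t)\,dt,\quad T=\frac{2\pi}\omega .
\]
We write $\Pi v=\mathcal Sv+\Pi0$. The pair $U=(\Re u,\omega\Im u)$ is a fixed point, so $U-v^n=\mathcal S^nU$. Let $\mathcal N(c,\omega)$ be the least $n$ such that, in $H^1\times L^2$,
\[
\|U-v^k\|\le\tfrac12\|U\|\qquad\text{for all }k\ge n\text{ and all }f\in L^2(\Omega).
\]

\begin{theorem}\label{thm:main}
Let $0<c_{\min}<c_{\max}$, let $\mathcal C$ be the set of measurable functions $c:\Omega\to[c_{\min},c_{\max}]$, and let $\alpha$ be given by \eqref{eq:alpha}. For every $\varepsilon>0$ and all sufficiently large $\omega$, the iteration converges for every $c\in\mathcal C$, and
\[
e^{\omega^{\alpha-\varepsilon}}\le\sup_{c\in\mathcal C}C_{\rm stab}(c,\omega)\le e^{\omega^{\alpha+\varepsilon}},\qquad
e^{\omega^{\alpha-\varepsilon}}\le\sup_{c\in\mathcal C}\mathcal N(c,\omega)\le e^{\omega^{\alpha+\varepsilon}} .
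\]
Moreover, there are a single $c\in\mathcal C$, constant near $\partial\Omega$, and frequencies $\omega_j\to\infty$ at which both $C_{\rm stab}$ and $\mathcal N$ equal $\exp(\omega_j^{\alpha+o(1)})$.
\end{theorem}

We first reduce the statements about $\mathcal N$ to stability estimates. Let $R$ be the best constant in
\begin{equation}\label{eq:R}
\|u\|_{H^1}\le R\big(\|f\|_{L^2(\Omega)}+\|g\|_{L^2(\partial\Omega)}\big)
\end{equation}
when the right-hand side of \eqref{eq:bc} is replaced by $g$. If $R<\infty$, the problem is well posed by the Fredholm alternative.

\begin{lemma}\label{lem:count}
If $\omega\ge1$ and $R<\infty$, then the iteration converges and
\[
C^{-1}C_{\rm stab}\le\mathcal N\le C\omega^{15}(1+R)^5,
\]
where $C$ depends only on $\Omega$, $\eta$, $c_{\min}$ and $c_{\max}$.
\end{lemma}

\begin{proof}
The unforced wave equation defines a contraction semigroup $e^{t\mathcal B}$ on $(H^1/\mathbb C)\times L^2$ with the energy norm. Solving $(\mathcal B\pm i\omega)v=F$ amounts to a Helmholtz problem with boundary data, so $\|(\mathcal B\pm i\omega)^{-1}\|\le C\omega^2(1+R)$.

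By the Sz.-Nagy dilation theorem \cite{SF}, $e^{t\mathcal B}$ is the compression of a unitary group. Hence $\|\mathcal Sx\|^2\le\int|\mu|^2dm_x$, where $m_x$ is the spectral measure of $x$ for that group and
\[
\mu(\lambda)=\frac2T\int_0^T\Big(\cos\omega t-\frac14\Big)e^{i\lambda t}dt .
\]
By \cite[Lemma 2.2]{GAR}, $1-|\mu(\lambda)|^2\ge C^{-1}\min(1,(|\lambda|/\omega-1)^2)$.

The operator $Y=(\mathcal B^2+\omega^2)(\mathcal B-\omega)^{-2}$ is an integral of the semigroup against a finite measure. Therefore
\[
\|Yx\|^2\le\int\Big(\frac{\omega^2-\lambda^2}{\omega^2+\lambda^2}\Big)^2dm_x\le C\big(\|x\|^2-\|\mathcal Sx\|^2\big).
\]
Since $\|Y^{-1}\|\le C\omega^6(1+R)^2$, the energy norm $\varrho$ of $\mathcal S$ satisfies $1-\varrho\ge C^{-1}\omega^{-12}(1+R)^{-4}$.

On constant displacements $\mathcal S$ acts as $-\frac12$. So the mean $a_n$ of the first component of $\mathcal S^nx$ obeys $a_{n+1}=-a_n/2+O(\varrho^n\|x\|)$. In $H^1\times L^2$ this gives $\|\mathcal S^n\|\le C$ and $\|\mathcal S^n\|\le C(n+1)\max(\varrho,\frac12)^{n}$, and the upper bound follows. For the lower bound, $v^n=\sum_{k<n}\mathcal S^k\Pi0$ has norm at most $Cn\|f\|$, while $\|U\|\ge\|u\|_{L^2}$.
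\end{proof}

From now on we rescale so that $\sigma=c^2$ takes values in $[1/K,K]$, and the letters $c,C$ denote positive constants. We write $D(x,r)$ for discs, $B_r=D(0,r)$, $\ell(Q)$ for the side of a square, and $tQ$ for its concentric dilate.

We use standard facts about planar quasiconformal maps \cite{AIM}: existence of principal solutions of the Beltrami equation, Stoilow factorization, quasisymmetry, H\"older continuity, and compactness of normalized families. Astala's theorem \cite{Ast} states that if $\Psi$ is $k$-quasiconformal, $Q$ is a square and $E\subset Q$, then
\begin{equation}\label{eq:astala}
C_k^{-1}\Big(\frac{|E|}{|Q|}\Big)^{k}\le\frac{|\Psi(E)|}{|\Psi(Q)|}\le C_k\Big(\frac{|E|}{|Q|}\Big)^{1/k}.
\end{equation}

Both bounds also use the following variable-coefficient form of an estimate in \cite{LMNN}, proved in Appendix~\ref{app:poincare}.

\begin{lemma}\label{lem:poincare}
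Let $O\subset\mathbb R^2$ be bounded and open, let $A$ be symmetric, measurable and uniformly elliptic, and let $r$ be a positive function with sufficiently small Lipschitz constant. Suppose every $x\in O$ is within $C_0r(x)$ of a point $x'$ such that all circles about $x'$ of radius at most $r(x)$ meet $\mathbb R^2\setminus O$. Then the solution $\psi\in H^1_0(O)$ of $-\nabla\cdot(A\nabla\psi)=F$ satisfies
\[
\|\psi\|_\infty\le C\|r^2F\|_\infty .
\]
If $F\ge0$, then $\psi\ge0$, and its extension by zero satisfies $-\nabla\cdot(A\nabla\psi)\le F1_O$. The constants depend only on $C_0$ and the ellipticity.
\end{lemma}

\section{The Effective Contrast}

Let $(a,b)$ be the logarithmic amplitude and the phase of a wave. If a change of variables $z(a,b)$ has $z_b=i\tau z_a$ with $\Re\tau>0$, then
\[
|\nabla_z\varphi|^2\,dA_z=M_\tau(\varphi_a,\varphi_b)\,da\,db,\qquad M_\tau(s,t)=\frac{|t-is\tau|^2}{\Re\tau}.
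\]
The $M_\tau$ are exactly the positive quadratic forms of determinant one. The gradients of $e^a\cos b$ and $e^a\sin b$ point along $e_1(b)=(\cos b,-\sin b)$ and $e_2(b)=(\sin b,\cos b)$. With $E_j=E\cdot e_j(b)$ and $K_\pm=(K\pm K^{-1})/2$, define
\begin{gather*}
W_b(E)=\max_{1/K\le\sigma\le K}\big(\sigma E_1^2+\sigma^{-1}E_2^2\big),\\
\mathcal L(b)=\{\tau:\ M_\tau(e_1(b)\pm e_2(b))\le2K_+\text{ for both signs}\}.
\end{gather*}
The set $\mathcal L(b)$ is convex. We shall see that $W_b$ bounds what a scalar medium can do at phase $b$, and that $\mathcal L(b)$ is what it can achieve. Put
\[
\gamma=\frac4\pi\arctan\frac1K,\qquad \Gamma=\gamma+\frac4\pi K_-,\qquad \tau_*=\sqrt{\gamma\Gamma}.
\]
Then $K_*=\sqrt{\Gamma/\gamma}$. Averages over $b$ are written $\langle\cdot\rangle$.

\begin{lemma}\label{lem:cell}
\textup{(i)} For every $(s,\bar t)\in\mathbb R^2$ there is a $2\pi$-periodic function $t(b)$ with $|t|\le C|(s,\bar t)|$, $\langle t\rangle=\bar t$, and
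\[
\langle W_b(s,t(b))\rangle=\Gamma s^2+\bar t^{\,2}/\gamma=K_*M_{\tau_*}(s,\bar t).
\]
\textup{(ii)} Every point of the circle with diameter $[\gamma,\Gamma]$ is the average of a measurable $2\pi$-periodic selection $\tau(b)\in\mathcal L(b)$.

\noindent\textup{(iii)} $1/K_+<\tau_*<K_+$.
\end{lemma}

\begin{proof}
Fix $(s,\lambda)\ne0$, and let $t(b)$ minimize the uniformly convex function $W_b(s,t)-2\lambda t$. It is Lipschitz in $(s,\lambda)$. Put $E=(s,t(b))$. There is a vector $J\in\frac12\partial W_b(E)$ whose second component is $\lambda$. In the frame $e_1,e_2$ there are three cases.
\begin{itemize}
\item If $|E_1|>|E_2|$, then $J=ME$ with $M=\operatorname{diag}(K,1/K)$.
\item If $|E_1|<|E_2|$, the two entries of $M$ are exchanged.
\item If $|E_1|=|E_2|$, then $J=K_+E+\nu E^\perp$ with $|\nu|\le K_-$.
\end{itemize}

In this frame the $a$-axis is the unit vector $n=(\cos b,\sin b)$, and $E$ is determined by $E\cdot n=s$ and $J\cdot n^\perp=\lambda$. Consider the first case. Put $D=n\cdot M^{-1}n=n^\perp\cdot Mn^\perp$ and $n'=M^{-1/2}n/\sqrt D$. Then
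\[
M^{1/2}E=\frac{sn'+\lambda n'^\perp}{\sqrt D},\qquad W_b=\frac{s^2+\lambda^2}D,\qquad \frac{\partial t}{\partial\lambda}=\frac1D .
\]
The angle $b'$ of $n'$ satisfies $db'=db/D$. The first case occurs exactly when $sn'+\lambda n'^\perp$ makes an angle less than $\arctan(1/K)$ with the first axis. So the average of $D^{-1}$ times the indicator of this case is $\gamma/2$, whatever $(s,\lambda)$ is. The second case contributes the same, and in the third $\partial t/\partial\lambda=0$ almost everywhere.

Hence $\partial_\lambda\langle t\rangle=\gamma$ and $\partial_\lambda\langle W_b\rangle=2\gamma\lambda$. At $\lambda=0$, symmetry gives $\langle t\rangle=0$, and the first two cases contribute $\gamma s^2$ to $\langle W_b\rangle$. In the third case $J$ is parallel to $n$. The angle $\vartheta$ between $n$ and $E$ then ranges over $|\tan\vartheta|\le K_-/K_+$, and $W_b=K_+s^2\sec^2\vartheta$. Each of the two diagonals contributes $2K_-s^2/\pi$. Thus
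\begin{equation}\label{eq:means}
\langle t\rangle=\gamma\lambda,\qquad\langle W_b\rangle=\Gamma s^2+\gamma\lambda^2,
\end{equation}
which proves (i).

For (ii), let $M_{\tau(b)}$ be the form whose matrix maps $E$ to $J$. In the first two cases clearly $\tau(b)\in\mathcal L(b)$. In the third, the form takes the values $K_+$ and $(1+\nu^2)/K_+\le K_+$ on the two unit diagonals, so again $\tau(b)\in\mathcal L(b)$. The formula for $M_\tau$ gives $t=\lambda\Re\tau-s\Im\tau$ and $W_b=(s^2+\lambda^2)\Re\tau$. For $s^2+\lambda^2=1$, \eqref{eq:means} yields $\langle\tau\rangle=\gamma+(\Gamma-\gamma)(s^2+is\lambda)$, which traces the circle.

For (iii), write $K_+=\sec\theta$ and $K_-=\tan\theta$. Then $\gamma=1-2\theta/\pi$ and $\tau_*^2=\gamma^2+\frac4\pi\gamma\tan\theta$. Using $\tan\theta\ge\theta$ and $\gamma\le\cos\theta$, we get
\[
\cos^2\theta<1-(2\theta/\pi)^2\le\tau_*^2\le1+(2\theta/\pi)^2<\sec^2\theta .\qedhere
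\]
\end{proof}

\section{The Upper Bound for All Wave Speeds}

The core of this section is the following estimate.

\begin{theorem}\label{thm:ucp}
Let $\varepsilon>0$ and $\omega\ge\omega_0(\varepsilon,K)$. Suppose $1/K\le\sigma\le K$ and $\omega^2/2\le V\le2\omega^2$, and let $u\in H^1(B_3)$ be a bounded real solution of $\nabla\cdot(\sigma\nabla u)+Vu=0$. Then
\[
\sup_{B_3}|u|\le e^{\omega^{\alpha+\varepsilon}}\sup_{B_3\setminus B_2}|u| .
\]
\end{theorem}

The proof occupies Sections 4.1--4.4. Normalize $\sup_{B_3}|u|=1$ and put $S=\sup_{B_3\setminus B_2}|u|$. Fix a small $\delta>0$. Constants $c,C$ depend only on $K$, and $o(1)$ refers to $\omega\to\infty$, uniformly in $\sigma$, $V$ and $u$.

\subsection{Removing the Potential}
This step follows \cite{LMNN}. Let $\rho=\omega^{-1-\delta}$ and let $H$ be a large constant. Choose a maximal family of discs $D_j$ of radius $\rho$ such that the discs $HD_j$ are disjoint, lie in $B_3$, and contain no zero of $u$. Put
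\[
O=B_3\setminus\Big(\{u=0\}\cup\bigcup\bar D_j\Big).
\]
By the maximum principle on small discs, every circle of radius at most $\rho$ about a zero of $u$ meets the zero set or leaves $B_3$. So Lemma~\ref{lem:poincare} applies with $r=\rho$. A Neumann series gives $\phi\in1+H^1_0(O)$ with
\[
\nabla\cdot(\sigma\nabla\phi)+V\phi=0\ \text{ in }O,\qquad1\le\phi\le1+C\omega^{-2\delta}.
\]
We extend $\phi$ by $1$. For a test function $\xi$,
\begin{equation}\label{eq:green}
\int\sigma\phi^2\nabla(u/\phi)\cdot\nabla\xi=\int\sigma\nabla u\cdot\nabla(\phi\xi)-\int\sigma\nabla\phi\cdot\nabla(u\xi).
\end{equation}
If $\xi$ is supported in $B_3\setminus\bigcup\bar D_j$, then $u\xi\in H_0^1(O)$ and the right-hand side vanishes. So off the discs $u/\phi$ solves a conductivity equation with the \emph{scalar} coefficient $\tilde\sigma=\sigma\phi^2$.

Let $w=\Psi_0(z)$ be the principal quasiconformal map whose Beltrami coefficient is that of $u/\phi$ plus $i$ times its local stream function, extended by zero. Then $h=(u/\phi)\circ\Psi_0^{-1}$ is harmonic off the images of the discs. Put
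\[
G=\partial_wh,\qquad F=G'/G,\qquad\log G=a+ib .
\]
We may assume $G\not\equiv0$, since otherwise $S\ge c$.

The gradients of $u/\phi$ and of its stream function are orthogonal, with ratio $\tilde\sigma$. In those two coordinates the Dirichlet integral of the $z$-plane therefore has the matrix $\operatorname{diag}(1/\tilde\sigma,\tilde\sigma)$. Passing to the coordinates $(a,b)$ rotates the axes by $\arg F-b$. Where $G$ and $F$ do not vanish, this gives
\begin{equation}\label{eq:energy}
|\nabla_z\varphi|^2dA_z\le(1+o(1))\,W_{b-\arg F}(\varphi_a,\varphi_b)\,da\,db .
\end{equation}
This is the only use of the fact that $\sigma$ is scalar.

Let $w_j$ be the image of the center of $D_j$, and let $r_j$ be least with $\Psi_0(D_j)\subset D(w_j,r_j)$. By quasisymmetry we may fix $H$ so that $D(w_j,10r_j)\subset\Psi_0(\frac H2D_j)$. By Harnack's inequality, $|u|$ is comparable to a number $h_j$ on $\frac H2D_j$. We claim that for $2r_j\le r\le9r_j$,
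\begin{equation}\label{eq:hole}
c\,\omega^{-2\delta}h_j/r_j\le\max_{|w-w_j|=r}|G|\le Ch_j/r_j .
\end{equation}
The upper bound is the gradient estimate for $h$. For the lower bound, suppose $u>0$ on $HD_j$. Take $\xi\ge0$ supported there and equal to $1$ near $\bar D_j$. By the last part of Lemma~\ref{lem:poincare}, the right-hand side of \eqref{eq:green} is at least $\int_{D_j}Vu\ge c\,\omega^{-2\delta}h_j$. The left-hand side is, up to sign, the flux of $h$ around the hole, and the claim follows.

\subsection{The Oscillatory Region}
Let
\[
\mathcal D=\Psi_0(\bar B_{5/2})\setminus\bigcup D(w_j,3r_j).
\]
A \emph{cell} is a maximal closed dyadic square $Q$ of the $w$-plane with $\diam\Psi_0^{-1}(20Q)\le c_1\rho$. We take $c_1$ so small that $20Q\subset\mathcal D$ whenever $Q$ meets $\Psi_0(\bar B_{12/5})\setminus\bigcup D(w_j,4r_j)$.

We \emph{keep} the cells with $20Q\subset\mathcal D$ and $\max_Q|G|\ge e^{-\omega^4}$. For such a cell, $|G|\le\omega^C$ on $10Q$. Since $a$ is subharmonic, it follows that
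\begin{equation}\label{eq:top}
\int_{3Q}|F|\le C\omega^4\ell(Q).
\end{equation}
Divide each kept cell into \emph{pixels} of relative side $2^{-J}$, where $J=\lceil\delta\log_2\omega\rceil$. A pixel $Q$ is \emph{active} if
\[
\int_{3Q}|F|\ge\ell(Q)\log^2\omega .
\]
Let $\mathcal T$ be the interior of the union of the active pixels.

Given $L$, call $p\in\mathcal T$ \emph{regular} if a branch of $\log G$ maps a neighborhood of $p$, contained in one active pixel, conformally onto $D(\log G(p),L)$. The next lemma, proved in Appendix~\ref{app:density}, says that $G$ looks like an exponential on most of $\mathcal T$.

\begin{lemma}\label{lem:density}
For fixed $L$, the points of $\mathcal T$ that are not regular fill a fraction $o(1)$ of each cell.
\end{lemma}

\subsection{A Second Change of Variables}
Let $y=\Psi(z)$ be the principal map that has the Beltrami coefficient of $(a+i\tau_*b)\circ\Psi_0$ on $\Psi_0^{-1}(\mathcal T)$ and is conformal elsewhere. Its distortion is at most $C$. On $\mathcal T$, away from the zeros of $G$, the function $a+i\tau_*b$ is holomorphic in $y$.

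\begin{lemma}\label{lem:blowup}
Take any sequence of such maps with $\omega\to\infty$. Rescale each by similarities so that a square of side at least $1/\omega$ becomes the unit square, with an image of diameter one that contains the origin. Then every locally uniform limit $\Psi_\infty$ is $K_*$-quasiconformal.
\end{lemma}

\begin{proof}
Let $\varphi$ be a linear function of $y$ with $|\nabla\varphi|=1$, and let $U$ be a disc in the $y$-plane. A \emph{tile} is a component of a set
\[
\{k\sqrt L<a<(k+1)\sqrt L,\ b\notin2\pi\mathbb Z\},\qquad k\in\mathbb Z,
\]
that contains a regular point. Tiles are disjoint, and each is a $\sqrt L\times2\pi$ rectangle in the coordinates $(a,b)$.

Apply Koebe's distortion theorem to $w$ as a function of $a+ib$ and to $y$ as a function of $a+i\tau_*b$. It shows that on a tile $\arg F$ is constant up to $O(L^{-1/2})$, and that $(\varphi_a,\varphi_b)$ equals a constant $(s,\bar t)$ up to relative error $O(L^{-1/2})$. Take $t(b)$ from Lemma~\ref{lem:cell}(i), shifted by the constant $\arg F$. On the tile, add to $\varphi$ the function
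\[
\chi(a)\int_0^b(t-\bar t)\,db',
\]
where $\chi$ vanishes at the two ends and equals $1$ at distance more than $1$ from them. This function vanishes on the boundary of the tile. Since $dA_y=M_{\tau_*}(\varphi_a,\varphi_b)\,da\,db$, \eqref{eq:energy} shows that the Dirichlet integral in $z$ of the corrected function over the tile is at most $K_*+O(L^{-1/2})+o(1)$ times the $y$-area of the tile.

Off $\mathcal T$ the map $\Psi$ is conformal, so there the Dirichlet integral equals the $y$-area. On the rest of $\mathcal T$ it is at most $C$ times the $y$-area. That area is $o(1)$ within $U$, by Lemma~\ref{lem:density} and \eqref{eq:astala}.

Cells have diameter $o(1/\omega)$ in the $z$-plane, so the corrections tend to zero uniformly. By lower semicontinuity of the Dirichlet integral, and then letting $L\to\infty$,
\[
\int_{\Psi_\infty^{-1}(U)}|\nabla(\varphi\circ\Psi_\infty)|^2\le K_*|U| .
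\]
As $U$ and $\varphi$ are arbitrary, $\|D\Psi_\infty\|^2\le K_*\det D\Psi_\infty$ almost everywhere.
\end{proof}

Put $\beta=2/(K_*-1)$, so that $\alpha=(2+\beta)/(1+\beta)$. Divide the unit square into $A^2$ equal squares. By \eqref{eq:astala}, the $k$-th smallest of their images under $\Psi_\infty$ has diameter at least $cA^{-K_*}k^{(K_*-1)/2}$.

Compactness and Lemma~\ref{lem:blowup} now give the following. For fixed $A\ge2$ and large $\omega$, every square $Q$ of side at least $1/\omega$ satisfies
\[
\sum_{Q'}(\diam\Psi(Q'))^{-\beta}\le C(\log A)A^{2+\beta}(\diam\Psi(Q))^{-\beta},
\]
where $Q'$ runs over its $A^2$ subsquares. Choose $A$ with $C\log A\le A^\delta$. We iterate from the unit scale to the scale $1/\omega$, and use H\"older continuity below that scale.

Let $\rho_1=\omega^{-1-C_1\delta}$, where $C_1$ is so large that $\Psi_0(D(z,\rho_1))\subset\frac32Q$ whenever $\Psi_0(z)$ lies in a pixel $Q$. For a grid of squares $Q_j$ of side $c\rho_1$ covering $B_3$, we obtain
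\begin{equation}\label{eq:sum}
\sum_j(\diam\Psi(Q_j))^{-\beta}\le\omega^{2+\beta+C\delta}.
\end{equation}

\subsection{The Weight and the Maximum Principle}
The following lemma is proved in Appendix~\ref{app:weight}.

\begin{lemma}\label{lem:weight}
Let $D(y_j,10d_j)$ be finitely many disjoint discs in a fixed bounded set. There are $q_j\in[0,1]$ such that $N=\sum q_j$ and $\Phi(y)=\sum_jq_j\log\max(|y-y_j|,d_j)$ satisfy
\[
\max_{\bar D(y_j,5d_j)}\Phi\ge\max_{\bar D(y_j,3d_j)}\Phi+\tfrac12\ \text{ for all }j,\qquad N^{1+\beta}\le C\sum_jd_j^{-\beta}.
\]
\end{lemma}

Apply it with $D(y_j,10d_j)\subset\Psi(Q_j)$ and $d_j\ge c\diam\Psi(Q_j)$. By \eqref{eq:sum}, $N\le\omega^{\alpha+C\delta}$. We regard $\Phi$ as a function on all three planes.

For every $z_0\in\bar B_{5/2}$,
\begin{equation}\label{eq:growth}
\max_{\bar D(z_0,\rho_1)}\Phi\ge\Phi(z_0)+c .
\end{equation}
To see this, take a disc in $\Psi(D(z_0,\rho_1))$ that is centered at $\Psi(z_0)$ and contains some $D(y_j,10d_j)$ of comparable radius. On it $v=\max\Phi-\Phi$ is nonnegative and superharmonic. The mean value inequality gives $\frac12\le\min_{\bar D(y_j,3d_j)}v\le Cv(z_0)$.

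Superlevel sets of $\Phi$ have no bounded components. So there is a path from $\bar D(z_0,\rho_1)$ to infinity on which $\Phi\ge\Phi(z_0)+c/2$. We call it the \emph{escape path} of $z_0$.

Let $p_0$ be a maximum point in $\mathcal D$ of
\[
a+(\log^3\omega)\,\Phi+|y|^2 .
\]
We have $p_0\notin\mathcal T$, because there this function is strictly subharmonic in $y$ away from the zeros of $G$. For large $\omega$, the escape path of $p_0$ cannot contain a point $p\in\mathcal D$ with
\begin{equation}\label{eq:better}
a(p)\ge a(p_0)-C\log^2\omega .
\end{equation}
This excludes two more locations.

First suppose that $p_0$ lies in an inactive pixel $Q$, and let $\bar a$ be the mean of $a$ over $3Q$. By the Poincar\'e inequality the mean of $|a-\bar a|$ is $O(\log^2\omega)$. By subharmonicity, $a\le\bar a+C\log^2\omega$ on $\frac52Q$. The escape path contains an arc in $2Q$ of diameter at least $\ell(Q)/4$. Its harmonic measure in $\frac52Q$, seen from $Q$, is at least $c$. Averaging the two-constants inequality over $Q$ shows that $\max a\ge\bar a-C\log^2\omega$ on the arc. This gives \eqref{eq:better}.

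Next suppose that $p_0\in\Psi_0(\bar B_{12/5})\cap D(w_j,4r_j)$. The escape path crosses the annulus $5r_j<|w-w_j|<6r_j$. The two-constants inequality in $2r_j<|w-w_j|<9r_j$, together with \eqref{eq:hole}, gives a point of this crossing where $|G|\ge\omega^{-C}h_j/r_j$. This again gives \eqref{eq:better}.

Hence $p_0$ lies outside $\Psi_0(\bar B_{12/5})$, or in a cell on which $|G|<e^{-\omega^4}$. In either case $|G(p_0)|\le\omega^CS+e^{-\omega^4}$. The oscillation of $\Phi$ on $B_3$ is at most $CN\log\omega$, so
\[
\sup_{\mathcal D}|G|\le\exp(\omega^{\alpha+C\delta})\big(S+e^{-\omega^4}\big).
\]
Integrate $\nabla h$ along segments starting in $\Psi_0(B_{12/5}\setminus B_2)$, going around the discs $D(w_j,3r_j)$, and use Harnack's inequality inside those discs. This gives $1\le CS+C\sup_{\mathcal D}|G|$. Since $\alpha<2$ and $\delta$ is arbitrarily small, Theorem~\ref{thm:ucp} is proved.

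\subsection{The Impedance Problem}
To include sources we adapt a device from \cite[Lemma 2.7]{GAR}: embed the problem in a larger lossless one and move its eigenvalues away from $\omega^2$.

\begin{theorem}\label{thm:upper}
For every $\varepsilon>0$ and all large $\omega$, the constant in \eqref{eq:R} satisfies $R\le\exp(\omega^{\alpha+\varepsilon})$, uniformly over scalar $\sigma$ with values in $[1/K,K]$.
\end{theorem}

\begin{proof}
After a dilation $\bar\Omega\subset B_1$. Extend $\sigma$ by $1$, and for $0\le s\le1$ let
\[
P_s=-\nabla\cdot\sigma\nabla+s1_{B_4\setminus B_1}
\]
on $B_4$, with Dirichlet conditions. Its eigenvalues form nondecreasing analytic branches with $\lambda_j'(s)=\int_{B_4\setminus B_1}|\varphi_j|^2$, where $\varphi_j$ is a normalized eigenfunction.

Put $E=\exp(\omega^{\alpha+\varepsilon/2})$. By Theorem~\ref{thm:ucp} and local boundedness, $\lambda_j'\ge1/E$ while $|\lambda_j-\omega^2|\le1$. At most $C\omega^2$ branches enter this interval. For $d<1$, each is within $d$ of $\omega^2$ for a set of $s$ of measure at most $2dE$. So for some $s$ the spectrum stays at distance $c/(E\omega^2)$ from $\omega^2$, and
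\[
\|(P_s-\omega^2)^{-1}\|_{H^{-1}\to H^1_0}\le CE\omega^4 .
\]

Let $u$ solve the impedance problem with data of total norm $X$, and put $Y=X+\|u\|_{H^1}$. Extend $u$ to an element of $H^1_0(B_4)$ whose $H^1$ norm outside $\Omega$ is at most $C\|u\|_{H^{1/2}(\partial\Omega)}$. Applying $P_s-\omega^2$ to the extension gives
\begin{equation}\label{eq:Y}
Y\le CE\omega^6\big(X+\|u\|_{H^{1/2}(\partial\Omega)}\big).
\end{equation}
The imaginary part of the weak formulation gives $\|u\|_{L^2(\partial\Omega)}^2\le CXY$.

By the Meyers--Gr\"oger theorem \cite{Gro}, for some $p\in(2,4)$ depending only on $\Omega$ and $K$, the operator $1-\nabla\cdot\sigma\nabla$ is uniformly invertible from $W^{1,p}(\Omega)$ to $W^{1,p'}(\Omega)^*$. Hence $\|u\|_{W^{1,p}}\le C\omega^2Y$. The trace theorem and interpolation give
\[
\|u\|_{H^{1/2}(\partial\Omega)}\le C\omega^2X^\theta Y^{1-\theta}
\]
with a fixed $\theta>0$. Then \eqref{eq:Y} yields $Y\le(CE\omega^8)^{1/\theta}X$.
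\end{proof}

\section{Wave Speeds That Realize the Worst Case}

We build a quasimode from a lattice of about $\omega^\alpha$ resonators, each surrounded by a radial stretching. Inside the stretchings the medium varies with the phase of the wave as in Lemma~\ref{lem:cell}(ii).

\subsection{Laminates and Resonators}
For a positive symmetric matrix $A$ with eigenvalues $\lambda_1\le\lambda_2$, put $\kappa(A)=\lambda_2+1/\lambda_1$. We use the standard properties of $H$-convergence \cite[Chapter 1]{All}. It is metrizable and local, it is implied by convergence almost everywhere, and a laminate converges to its harmonic mean across the layers and its arithmetic mean along them.

\begin{lemma}\label{lem:lam}
\textup{(i)} A measurable field $A$ with $\kappa(A)\le2K_+$ is an $H$-limit of scalar coefficients with values in $[1/K,K]$.

\noindent\textup{(ii)} If $E\cdot J>0$, there is a positive symmetric $A$, depending measurably on $(E,J)$ and equivariantly under isometries, with $AE=J$ and
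\[
\kappa(A)=\big(|E|^2+|J|^2+2|E^\perp\cdot J|\big)/(E\cdot J).
\]
\end{lemma}

\begin{proof}
(i) The point $(\lambda_2,1/\lambda_1)$ lies in the convex hull of the arc $\{(t,1/t):1/K\le t\le K\}$. So a constant $A$ is the limit of a laminate. The general case follows by piecewise constant approximation.

(ii) Orient the plane so that $E^\perp\cdot J\ge0$, and take the second axis along $J+E^\perp$. Then $J_1=E_2$, and $A=\operatorname{diag}(E_2/E_1,J_2/E_2)$ has the stated properties.
\end{proof}

The next lemma, proved in Appendix~\ref{app:well}, gives resonators of arbitrarily small distortion whose modes oscillate much faster than the frequency.

\begin{lemma}\label{lem:well}
Let $B$ have radial eigenvalue $1/\tau_*$ and angular eigenvalue $\tau_*$. For $\epsilon>0$ and large $\Lambda$ there is a diffeomorphism $\Theta$ of the plane with the following properties. It is the identity for $r\ge\frac12$, its distortion is at most $1+\epsilon$, and its Jacobian $J_\Theta$ is radial. For every large integer $q$ there are $\lambda_q\in[c_\Theta q,q/\Lambda]$ and a solution $v=X(r)\sin q\theta\in H^1(B_1)$ of
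\[
\nabla\cdot(B\nabla v)+\lambda_q^2J_\Theta v=0
\]
that has the Cauchy data of $r^{-\tau_*q}\sin q\theta$ on $r=1$. It satisfies $|\nabla v|\ge cq$ for $\frac12<r<1$, where $c$ depends only on $K$.
\end{lemma}

\subsection{The Model Wave}
Fix $K'\in(1,K_*)$ and put $\alpha'=2K'/(K'+1)$. We choose, in this order, a small $\epsilon$, a large $\Lambda$, a large integer $q$, a large $\Lambda'$ and a small $c_0$. Then we let $\omega\to\infty$. Constants $c,C$ depend only on $K$ and $K'$.

Let $\nu=\lfloor c_0\omega^{\alpha'/2}\rfloor$, so that $\nu\ll\omega\ll\nu^2$. Let $m_0\in[\Lambda'\omega,2\Lambda'\omega]$ be a multiple of $\nu$, and put $m_k=m_0+q\nu k$. Define
\[
g(w)=w^{-m_0}\prod_{k=1}^{\nu}y_k^{-q}(1-x_k),\qquad y_k=1-e^{-k}w^\nu,\qquad x_k=\Big(\frac{3q\nu}{2m_ky_k}\Big)^q .
\]
Apart from the origin, $g$ has $\nu^2$ poles of order $2q$. They lie in the rows $|w|=e^{k/\nu}$ and are at least $1/\nu$ apart. The function $g$ is real on every line through the origin and another pole, and
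\[
-\frac{wg'}g=m_0+q\nu\sum_{k=1}^\nu\frac{y_k-1}{y_k}\Big(1+\frac{x_k}{x_k-1}\Big).
\]

Put $m(w)=m_0+q\nu^2\min(1,\log^+|w|)$. Summing geometric series shows that $-wg'/g=m+O(q\nu)=(1+o(1))m$ at distance at least $1/(4\nu)$ from the nonzero poles. Closer to a pole $w_0$ in row $k$, put $\xi=m_k(w-w_0)/(qw_0)$. Wherever $x_k$ stays away from $1$,
\begin{equation}\label{eq:local}
-\frac{wg'}{m_kg}=1+\frac1\xi\Big(1+\frac{x_k}{x_k-1}\Big)+o(1).
\end{equation}
For bounded $\xi$ we have $|x_k|=(1+o(1))(3/(2|\xi|))^q$, and $|x_k|\le(2/3)^q$ for $|\xi|\ge3$.

Outside a layer $||\xi|-\frac32|\le C/q$, the right-hand side of \eqref{eq:local} is therefore relatively close to $1+2/\xi$ for $|\xi|<\frac32$, and to $1+1/\xi$ for $|\xi|>\frac32$. Both have modulus at least $\frac13$ in their ranges. This is the purpose of the factors $1-x_k$. So $|g'/g|\ge cm$ in $B_4$, outside layers of width $C/m$.

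If $g$ is holomorphic and $\Im g\ne0$ in $D(w,r)$, the Schwarz lemma gives $|g'/g|(w)\le2/r$. We conclude that
\begin{equation}\label{eq:dense}
\text{each $w\in B_4$ is within $C/m(w)$ of a zero of $\Im g$ or a pole of $g$.}
\end{equation}

Now put
\[
a=\tau_*\log|g|,\qquad b=\arg g,\qquad h=e^a\sin b,\qquad\tilde h=e^a\cos b .
\]
Let $B$ have eigenvalue $1/\tau_*$ along $\nabla a$ and $\tau_*$ across it. Then $B\nabla h=(\nabla\tilde h)^\perp$, so $\nabla\cdot(B\nabla h)=0$ away from the poles.

\subsection{The Change of Variables}
We define a map $z=Z(w)$ that is the identity outside disjoint discs about the poles.

\emph{Cores.} Near a pole $w_0$ in row $k$, write $g=\mathrm{const}\cdot\psi^{-2q}$ with $\psi(w_0)=0$ and $\psi'(w_0)=1$. Let $t_k=\epsilon q/m_k$. By \eqref{eq:local}, $|\psi'-1|\le C\epsilon$ on $D(w_0,8t_k)$. Take $\Theta$ from Lemma~\ref{lem:well} and set
\[
Z=w_0+s_kt_k\Theta(\psi/t_k)\ \text{ for }|\psi|\le2t_k,\qquad s_k=\frac{\lambda_{2q}}{\omega t_k}.
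\]
If $\Lambda'$ is large, then
\begin{equation}\label{eq:sk}
1\le s_k\le\frac{2m_k}{\epsilon\Lambda\omega}.
\end{equation}
With a radial cutoff, interpolate to $w_0+s_k(w-w_0)$ before $|w-w_0|=4t_k$. This costs distortion $1+C\epsilon$. Keep the similarity up to $|\xi|=4$.

In the \emph{core} $|\psi|\le t_k$, replace $h$ by the matching multiple of the mode in Lemma~\ref{lem:well}, with the angle measured from the line through $0$ and $w_0$. With $p=\omega^2\det DZ$, we then have $\nabla\cdot(B\nabla h)+ph=0$ in the core.

The origin is treated in the same way, with order $m_0$ and with the resonator of parameter $16\Lambda'$. We take $s_0=1$, so its core has radius $t_0=\lambda_{m_0}/\omega\le\frac18$. This radius is bounded below as $\omega\to\infty$, and here $\psi'=1+o(1)$ on $B_{1/2}$.

\emph{Stretching annuli.} Around each nonzero pole, continue $Z$ beyond $|\xi|=4$ as a radial map $t\mapsto\mathcal R(t)$. We require that $t\mathcal R'/\mathcal R$ lies in $[1/K',1]$, equals $1$ near both ends of the annulus, and has bounded derivative in $\log t$. We can reach $\mathcal R(t)=t$ at a radius of at most
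\[
C\frac q{m_k}s_k^{K'/(K'-1)}\le C'\big(\nu^2\omega^{-K'}\big)^{1/(K'-1)},
\]
where $C'$ is independent of $c_0$ and $\omega$. For small $c_0$ this is less than $1/(10\nu)$, so the discs are disjoint. This is the step that determines the exponent $\alpha'$.

\emph{Dependence on the phase.} In these annuli $w$ is holomorphic in $a+i\tau_*b$ and $Z$ is $K'$-quasiconformal. So $\bar\tau=Z_b/(iZ_a)$ lies in the closed disc with diameter $[\tau_*/K',\tau_*K']$. That disc is interior to the one with diameter $[\gamma,\Gamma]=[\tau_*/K_*,\tau_*K_*]$.

Inscribe in the larger disc a polygon that contains the smaller one in its interior, and triangulate it from $\tau_*$. Interpolate affinely between the constant $\tau_*$ and the selections of Lemma~\ref{lem:cell}(ii) at the vertices. This gives functions $\tau(b;\bar\tau)$ that are Lipschitz in $\bar\tau$, have mean $\bar\tau$, and satisfy $\tau(b;\tau_*)=\tau_*$. By convexity and Lemma~\ref{lem:cell}(iii),
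\begin{equation}\label{eq:margin}
M_{\tau(b;\bar\tau)}(e_1(b)\pm e_2(b))\le2K_+-c .
\end{equation}
The set $\mathcal L(-b)$ is the complex conjugate of $\mathcal L(b)$, so by averaging we may make the selection respect this symmetry.

Replace $Z$ in the annuli by
\[
Z+iZ_a\int_0^b\big(\tau(b';\bar\tau)-\bar\tau\big)\,db' .
\]
The correction is single valued and vanishes near the ends. At distance $t\ge4q/m_k$ from the pole, Cauchy's estimates and \eqref{eq:local} show that $\log Z_a$ and $\bar\tau$ have derivatives $O(1/(m_kt))=O(1/q)$ in $(a,b)$. So the new map has
\[
Z_b/(iZ_a)=\tau(b;\bar\tau)+O(1/q),
\]
and \eqref{eq:margin} persists for it when $q$ is large. The new map is quasiregular and equals the identity near infinity, so it is a homeomorphism. It is bi-Lipschitz, and its Jacobian in the annuli is at most $Cs_k^2$.

\emph{The coefficient.} Outside the stretching annuli, let $A_0$ be the push-forward
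\[
Z_*B=DZ\,B\,DZ^T/\det DZ .
\]
For small $\epsilon$, Lemma~\ref{lem:cell}(iii) gives $\kappa(A_0)\le2K_+-c$. In the annuli, let $A_0$ be the matrix of Lemma~\ref{lem:lam}(ii) for $E=\nabla_zh$ and $J=(\nabla_z\tilde h)^\perp$. There
\[
\kappa(A_0)=\max_\pm\frac{|\nabla_z(\tilde h\pm h)|^2}{E\cdot J}=\max_\pm M_{Z_b/(iZ_a)}(e_1\pm e_2)\le2K_+-c .
\]
Let $\tilde B$ be the pull-back of $A_0$ to the $w$-plane. It is uniformly elliptic, it equals $B$ outside the annuli, and $\tilde B\nabla h=B\nabla h$ everywhere.

\subsection{Restoring the Potential}
So far the term $ph$ is present only in the cores. To restore it elsewhere we run the argument of Section 4.1 backwards. By \eqref{eq:sk}, the number $\theta=\sup p/m^2$, taken outside the cores, satisfies
\[
\theta\le C(\epsilon\Lambda)^{-2}+C\Lambda'^{-2}.
\]
It is therefore as small as we wish.

Let $O$ be $B_4$ minus the cores and the zero set of $h$. By \eqref{eq:dense} and the maximum principle for $\Im g$, Lemma~\ref{lem:poincare} applies with $r=1/m$, whose Lipschitz constant is $o(1)$. The contraction principle gives $\chi\in1+H_0^1(O)$ with
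\[
\nabla\cdot(\tilde B\nabla\chi)=p/\chi\ \text{ in }O,\qquad1-C\theta\le\chi\le1 .
\]
Extend $\chi$ by $1$ and put $u=h/\chi$. Then $\chi^2\tilde B\nabla u=\chi\tilde B\nabla h-h\tilde B\nabla\chi$. The computation \eqref{eq:green} gives
\begin{equation}\label{eq:exact}
\nabla\cdot(\chi^2\tilde B\nabla u)+pu=0
\end{equation}
in $B_4$, except on the boundaries of the cores. There the normal flux jumps by $j=-hB\nabla\chi\cdot n$.

We remove this jump, working in the coordinate $\psi$. Let $X$ be the maximum of $|h|$ on the boundary of the core. Comparing $1-\chi$ with a radial barrier in the adjacent annulus of width $1/m$ gives $|j|\le C\theta mX$.

Under reflection in a line through the pole on which $g$ is real, $p$, $\tilde B$ and $\chi$ are invariant and $h$ is odd. So $j$ has mean zero. Take a radial cutoff times a primitive of $j$ as a stream function. It gives a divergence-free field of size at most $C\theta mX$, supported in $t_k/2<|\psi|\le t_k$, with normal component $j$ on the outer circle.

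In this collar $|\nabla h|\ge cmX$ by Lemma~\ref{lem:well}. So adding the field to the flux amounts to changing $B$ by a symmetric matrix of norm $O(\theta)$. After this change \eqref{eq:exact} holds throughout $B_4$.

Pushing forward by $Z$, we obtain a coefficient $A=A_0+O(\theta)$, with $\kappa(A)\le2K_+$, and a solution of $\nabla\cdot(A\nabla u)+\omega^2u=0$ in $B_4$.

\subsection{The Lower Bound}
For $|w|\ge3$ we have $Z(w)=w$, $A=\chi^2B$, and $g=\mathrm{const}\cdot w^{-m_\nu}(1+o(1))$. Let $\zeta\in C_c^\infty(B_4)$ equal $1$ on $B_{7/2}$. Then
\[
f:=\nabla\cdot(A\nabla(\zeta u))+\omega^2\zeta u=2\chi B\nabla h\cdot\nabla\zeta+\chi h\,\nabla\cdot(B\nabla\zeta).
\]
Comparing $|w|\ge7/2$ with $3\le|w|\le3.1$ gives
\begin{equation}\label{eq:quasi}
\|f\|_{L^2}\le e^{-cm_\nu}\|\zeta u\|_{L^2},\qquad m_\nu\ge\nu^2\sim c_0^2\omega^{\alpha'} .
\end{equation}

\begin{theorem}\label{thm:lower}
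Let $D\Subset\Omega$ be a disc and let $\varepsilon>0$. For all large $\omega$, any scalar $\sigma$ with values in $[1/K,K]$ can be modified in $D$, within the same class, so that $C_{\rm stab}>\exp(\omega^{\alpha-\varepsilon})$.
\end{theorem}

\begin{proof}
Choose $K'$ with $\alpha'>\alpha-\varepsilon$. Scale the construction into $D$ and extend $A$ by $\sigma$. The function $v=\zeta u$ satisfies the impedance condition trivially. By Lemma~\ref{lem:lam}(i) there are scalar $\sigma_n$, equal to $\sigma$ outside $D$, that $H$-converge to $A$. Let $v_n$ solve the coercive problem
\[
-\nabla\cdot(\sigma_n\nabla v_n)+v_n=(1+\omega^2)v-f,\qquad\sigma_n\partial_nv_n=i\omega\eta v_n .
\]
Then $v_n\to v$ weakly in $H^1$, and so strongly in $L^2$. Also $v_n$ solves the Helmholtz problem for $\sigma_n$ with source $f+(1+\omega^2)(v_n-v)$, which tends to $f$. The claim follows from \eqref{eq:quasi}.
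\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Convergence and the two-sided bounds follow from Theorems~\ref{thm:upper} and~\ref{thm:lower} and Lemma~\ref{lem:count}.

For the last statement, start with $\sigma=1$. Apply Theorem~\ref{thm:lower} successively in disjoint discs $D_j$ inside a fixed compact subset of $\Omega$, with $\varepsilon=1/j$ and frequencies $\omega_j\ge j$. The argument with $v_n$ above shows that, at a fixed frequency, $C_{\rm stab}$ is lower semicontinuous under $L^1$ convergence of $\sigma$. So each strict inequality survives if the later discs have small enough total area.
\end{proof}

\begin{remark}
By the same semicontinuity, the lower bounds for the suprema in Theorem~\ref{thm:main} also hold over smooth wave speeds, which may depend on $\omega$.
\end{remark}

\section{Summary and Future Work}

For scalar wave speeds of fixed contrast $K>1$ in a bounded Lipschitz planar domain with an impedance boundary, we have shown that the worst-case Helmholtz stability constant and the worst-case WaveHoltz iteration count are both $\exp(\omega^{\alpha+o(1)})$, with $\alpha$ given by \eqref{eq:alpha}. The two bounds meet because the cell problem of Section 3 has an exactly quadratic value, so that a scalar medium acts on a rapidly oscillating wave as if its distortion were $K_*$.

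We have not determined the $o(1)$ term. The iteration counts concern the continuous fixed-point iteration, and they do not give lower bounds for its Krylov-accelerated versions. It would also be interesting to know how the exponent changes under a fixed H\"older bound on the wave speed.

\appendix

\section{Proof of Lemma~\ref{lem:poincare}}\label{app:poincare}

By comparison we may take $F\ge0$. Then $\psi$ is nonnegative and bounded. Testing with $\xi\min(\psi/t,1)$ for $\xi\ge0$ and letting $t\to0$ shows that the extension by zero is a subsolution.

Fix $x_0$ and put $r=r(x_0)$. Let $L$ be large, and assume that the Lipschitz constant of $r(\cdot)$ is at most $1/(2L)$. The one-dimensional Poincar\'e inequality on the circles in the hypothesis, followed by the usual one on discs, gives $\|\varphi\|_2\le Cr\|\nabla\varphi\|_2$ for $\varphi\in H^1_0(O\cap D(x_0,Lr))$. Here $C$ is independent of $L$.

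Let $\xi=(e^{-\kappa|x-x_0|/r}-e^{-\kappa L})_+$, so that $|\nabla\xi|\le\kappa(\xi+e^{-\kappa L})/r$. We have the identity
\[
\int A\nabla(\xi\psi)\cdot\nabla(\xi\psi)=\int F\xi^2\psi+\int\psi^2A\nabla\xi\cdot\nabla\xi .
\]
For small $\kappa$ it gives $\|\xi\psi\|_2\le Cr\|r^2F\|_\infty+CrLe^{-\kappa L}\|\psi\|_\infty$. Local boundedness of subsolutions \cite[Theorem 8.17]{GT} then yields
\[
\sup_{D(x_0,r)}\psi\le C\|r^2F\|_\infty+CLe^{-\kappa L}\|\psi\|_\infty .
\]
Choose $L$ with $CLe^{-\kappa L}\le\frac12$ and take the supremum over $x_0$. \qed

\section{Proof of Lemma~\ref{lem:density}}\label{app:density}

The argument uses the principle that a subharmonic function of polynomial size cannot be flat at many scales. Compare \cite{BGLS}. Fix a kept cell $Q_0$, put $\ell_j=2^{-j}\ell(Q_0)$, and let $\theta>0$ be small in terms of $L$. Call a dyadic square $R\subset3Q_0$ with $\ell_J\le\ell(R)\le\ell_0$ \emph{linear} if, for some constant $F_R\ne0$,
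\[
\frac1{|3R|}\int_{3R}|F-F_R|\le\theta|F_R| .
\]

\emph{Linear squares contain few irregular points of $\mathcal T$.} Let $R\subset Q_0$ be linear. Suppose first that $|F_R|\ell_J<\frac1{18}\log^2\omega$. Then for each active pixel $Q\subset R$, the mean of $|F-F_R|$ over $3Q$ exceeds $|F_R|$. So the active pixels fill at most a fraction $C\theta$ of $R$.

Otherwise, divide the pixels of $R$ into dyadic squares $R'$ with side between $10L/|F_R|$ and $20L/|F_R|$. Apart from a fraction $C\sqrt\theta+o(1)$ of them, $3R'$ lies in one pixel and the mean of $|F-F_R|$ over $3R'$ is at most $\sqrt\theta|F_R|$. The measure $\bar\partial F$ is $\pi$ times the counting measure of the zeros of $G$. Testing it with a cutoff shows that $G$ has at most $CL\sqrt\theta<1$ zeros in $\frac52R'$. So $F$ is holomorphic there, and $|F-F_R|\le C\sqrt\theta|F_R|$ on $2R'$. If the pixel is active, every point of $R'$ is regular.

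\emph{Linear squares cover most of $\mathcal T\cap Q_0$.} Let $w$ lie in an active pixel $Q_J$, with ancestors $Q_0\supset\dots\supset Q_J$. The numbers $I_j=\int_{3Q_j}|F|$ decrease, and $I_0/I_J\le\omega^5$ by \eqref{eq:top}. Hence there is $\kappa=\kappa(\delta)>0$ such that $I_{j+1}\ge\kappa I_j$ for at least $J/2$ indices $j$.

We claim that there is $n=n(\theta,\kappa)$ such that, for each such $j\le J-n$, the square $3Q_j$ contains a linear square of side at least $2^{-n}\ell_j$. Rescale so that $\ell_j=I_j=1$. Functions with $\bar\partial F\ge0$ and $\int_{3Q_j}|F|=1$ form a precompact set in $L^1_{\rm loc}$ of the interior of $3Q_j$, being locally Cauchy transforms of bounded measures plus bounded holomorphic functions. Since $I_{j+1}\ge\kappa$, every limit is nonzero. A small dyadic square at a Lebesgue point where the limit does not vanish is linear with strict inequality, and it stays linear for nearby functions. The claim follows by compactness.

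The maximal linear squares have disjoint interiors and total area at most $9|Q_0|$. Suppose $w$ lies in none of them. For each index $j$ above, let $R_j$ be the maximal linear square containing the one just found. Fix a large $s$.

If $\ell(R_j)>2^s\ell_j$ for some $j$, then $w$ lies outside $R_j$ but within $C2^{-s}\ell(R_j)$ of it. Such points have total area at most $C2^{-s}|Q_0|$. Otherwise each maximal square serves at most $n+s+1$ indices, and
\[
\sum_{R\ \rm maximal}1_{2^{n+4}R}(w)\ge\frac{J/2-n}{n+s+1}.
\]
Since $J\to\infty$, Chebyshev's inequality shows that these points have area $o(|Q_0|)$.

The irregular points of $\mathcal T$ thus fill at most a fraction $C\sqrt\theta+C2^{-s}+o(1)$ of $Q_0$, and $\theta$ and $s$ are arbitrary. \qed

\section{Proof of Lemma~\ref{lem:weight}}\label{app:weight}

For $q\in[0,1]^n$, let $\Phi_j=\sum_{i\ne j}q_i\log|y-y_i|$ and
\[
o_j(q)=\max_{\bar D(y_j,5d_j)}\Phi_j-\max_{\bar D(y_j,3d_j)}\Phi_j\ge0 .
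\]
Brouwer's theorem gives $q$ with $q_j=\max(0,1-o_j(q))$ for all $j$. The first assertion follows, because $q_j\log\frac53+o_j\ge\frac12$.

Discard the indices with $q_j=0$, and let $n$ now be the number that remain. For these $o_j<1$, so Harnack's inequality gives $|\nabla\Phi_j|\le C/d_j$ on $D(y_j,d_j)$. We estimate $N$ through critical values, in the spirit of Jones and Wolff \cite{JW}.

Let $P=\sum q_j\log|y-y_j|$, and let $\zeta_1,\dots,\zeta_{n-1}$ be its critical points, so that
\[
\sum_j\frac{q_j}{y-y_j}=N\,\frac{\prod_k(y-\zeta_k)}{\prod_j(y-y_j)} .
\]
Take the logarithm of the modulus of the residue at $y_j$, multiply by $q_j$, and sum. This gives
\begin{equation}\label{eq:disc}
\sum_kP(\zeta_k)=\sum_j\Phi_j(y_j)+\sum_jq_j\log(q_j/N).
\end{equation}
Let $\mu_j$ be the minimum of $P$ on the circle $|y-y_j|=q_jd_j$. Then
\begin{equation}\label{eq:mu}
\Phi_j(y_j)+q_j\log(q_jd_j)-Cq_j\le\mu_j\le CN .
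\end{equation}

Let $t$ be a regular value of $P$. Each component of $\{P<t\}$ is simply connected and, by the argument principle, contains one more point $y_j$ than critical points. So the number of components is $1+\#\{k:P(\zeta_k)\ge t\}$. Every $y_j$ with $\mu_j\ge t$ has a component to itself. Hence the $k$-th largest critical value is at least the $(k+1)$-th largest $\mu_j$, and
\[
\sum_kP(\zeta_k)\ge\sum_j\mu_j-\max_j\mu_j .
\]
With \eqref{eq:disc} and \eqref{eq:mu}, this gives $\sum q_j\log(Nd_j)\le CN$. Jensen's inequality yields $N^\beta\le CN^{-1}\sum q_jd_j^{-\beta}$, and $q_j\le1$. \qed

\section{Proof of Lemma~\ref{lem:well}}\label{app:well}

We lengthen a circle by adding small wiggles at widely separated scales. Work on the cylinder $(x,y)\in\mathbb R\times\mathbb R/2\pi\mathbb Z$, with a small parameter $\kappa$.

Parametrize the curve $x=\kappa\cos y$ with constant speed $s>1$ as $\mathbf r(y)=(0,y)+O(\kappa)$. Let $\mathbf n$ be its unit normal close to $(1,0)$, and define $k$ by $\mathbf n'=-k\mathbf r'$. The map
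\[
(x,y)\mapsto(X,Y)=\mathbf r(y)+t\,\mathbf n(y),\qquad t-kt^2/2=x/s,
\]
preserves area and is $O(\kappa)$-close to the identity in $C^1$ for $|x|\le1$. On $x=0$ its derivative is a rotation times $\operatorname{diag}(1/s,s)$.

The form $(X-x)\,dY+(y-Y)\,dx$ is closed and has period $\int\kappa\cos Y\,dY=0$. So it is the differential of a generating function $w(x,Y)$ that is $O(\kappa)$ in $C^2$. Cut off $w$ in $x$. The relations $X=x+w_Y$ and $y=Y+w_x$ then define an area-preserving diffeomorphism that is unchanged near $x=0$ and is the identity for $|x|\ge1$.

Precompose this with a map of $x$ alone that has slope $s^2$ near $0$, has slope $1+O(\kappa)$ everywhere, and is the identity for $|x|\ge1$. The result $H$ has distortion $1+O(\kappa)$. Its Jacobian depends only on $x$ and equals $s^2$ near $x=0$. On $x=0$ its derivative is conformal.

Let $H_i=\epsilon_iH(\cdot/\epsilon_i)$, where the integers $1/\epsilon_i$ increase rapidly, and consider $H_1\circ\dots\circ H_n$. Take a point with $\epsilon_{i+1}\le|x|<\epsilon_i$, where $\epsilon_{n+1}=0$. The maps $H_l$ with $l>i$ fix it. Each $H_l$ with $l<i$ is evaluated in $|x|<\epsilon_{l+1}$, where its Jacobian is $s^2$ and its distortion is $1+O(\epsilon_{l+1}/\epsilon_l)$. So the composition has distortion $1+O(\kappa)$, and its Jacobian is a function of $x$ that equals $s^{2n}$ near $0$.

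Conjugate by $(x,y)\mapsto\frac13\sqrt{1+2x}\,e^{iy}$, which has constant Jacobian and is nearly conformal for $|x|\le\epsilon_1$. This gives $\Theta$, with $J_\Theta=s^{2n}$ on a thin annulus about $r=\frac13$.

Let $\lambda_q^2$ be the minimum of
\[
\frac{\int_0^1\big(\tau_*^{-1}X'^2+\tau_*q^2X^2/r^2\big)r\,dr+qX(1)^2}{\int_0^1J_\Theta X^2r\,dr}.
\]
Clearly $\lambda_q\ge c_\Theta q$. A fixed test function in the thin annulus gives $\lambda_q\le Cqs^{-n}$ for large $q$, which is at most $q/\Lambda$ if $n$ is large. The minimizer satisfies $X'(1)=-\tau_*qX(1)$, so we may normalize $X(1)=1$.

On $[\frac12,1]$ the function $Y=-rX'/X$ solves $rY'=Y^2-\tau_*^2q^2+\tau_*\lambda_q^2r^2$. Integrating inward from $Y(1)=\tau_*q$ shows that $\tau_*q/2\le Y\le\tau_*q$ when $\Lambda$ is large. Hence $X\ge1$ and $|\nabla v|\ge cq$ on this interval. \qed

\end{document}
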